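\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Eb}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\Rb}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\title{The Price of Unknown Sampling\\ in Transfer Learning for Matrix Completion}
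\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the completion of a low-rank target matrix with the help of source matrices that are close to it in nuclear norm. The optimality theory of Liu, Xie and Weng for this problem requires the datasets to be sampled in nearly the same way. It also requires the target to hold a fixed share of the observations, in which case transfer cannot improve the rate. We remove both conditions. When every dataset has its own unknown sampling distribution, comparable to the uniform one, and the observations do not outnumber the entries, we determine the minimax rate up to a logarithmic factor in the lower bound. The rate contains two new terms, with exponents $1/3$ and $2/3$, and can exceed the rate for known sampling by a power of the dimension. The second term does not decrease as sources are added. Our estimator uses the locations of the observed entries to certify which comparisons each source can be trusted with. Its error bound has no logarithmic factor. It can be tuned without knowing the rank or the similarity level, and it tolerates arbitrary corruption of one tenth of equally sized sources.
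\end{abstract}

\section{Introduction}

A matrix that is too sparsely observed to be completed on its own often comes with related matrices: ratings on other platforms, records from other hospitals, or maps of the same quantity at other times. Transfer learning aims to use them. The related matrices differ from the target in two ways. Their entries are different, and so is the mechanism that decides which entries are seen. This paper determines how the two differences interact.

We work in the model of \citet{LXW}. For $k=0,1,\dots,K$ we observe $n_k$ samples
\begin{equation}\label{model}
Y_i^{(k)}=\la X_i^{(k)},A_k\ra+\xi_i^{(k)},\qquad i\in[n_k],
\end{equation}
where $X_i^{(k)}$ selects one entry of $A_k\in\Rb^{m_1\times m_2}$ according to a distribution $P^{(k)}$. The target $A_0$ has rank at most $r$, and the sources satisfy $\|A_k-A_0\|_*\le h$. Put
\[
M=m_1\vee m_2,\qquad N=\sum_{k=0}^Kn_k,\qquad \eta=\frac{h}{\sqrt{m_1m_2}},\qquad C_h=\eta\sqrt{\frac M{n_0}} .
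\]
With target data alone, the optimal mean squared error per entry is of order $rM/n_0$ \citep{KLT,Klopp,LW}. With the sources, \citet{LXW} prove a lower bound under uniform sampling. After truncation at $1$, it has the order
\begin{equation}\label{R0}
\cR_0=\min\Big\{1,\ \frac{rM}{n_0},\ \frac{rM}N+\eta^2\wedge C_h\Big\}.
\end{equation}
They match it by pooling and debiasing, under a homogeneity condition on the $P^{(k)}$ and the balance condition $n_0\gtrsim N$. The balance condition forces $\cR_0$ to have the order of the target-only rate. This leaves open how much can be gained from many differently sampled sources.

Similar homogeneity conditions accompany pooling and debiasing in sparse regression \citep{LCL,TF}. \citet{HSLL} remove the condition there and recover the homogeneous rate, provided that every source is large. For multi-output regression, \citet{LK} prove a lower bound in a homogeneous submodel and point out that it does not measure any further difficulty caused by heterogeneous designs. Transfer for matrix completion through shared latent subspaces is studied by \citet{HLLQX} and \citet{Jalan}. Unknown similarity and contaminated tasks are treated, in other models, by \citet{CM} and \citet{TLA}.

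We make three contributions. First, we find the minimax rate when the $P^{(k)}$ are unknown and unrelated. For $K$ sources of size $n$ and $N\le m_1m_2$, it is
\begin{equation}\label{rate}
\min\Big\{1,\ \frac{rM}{n_0},\ \frac{rM}N+\eta^2\wedge\big(C_h+E_1+E_2\big)\Big\},
\qquad
E_1=\Big(\frac{\eta^2rM^2}{Kn^2}\Big)^{1/3},\quad
E_2=\Big(\frac{\eta^2\sqrt{m_1m_2}}{n}\Big)^{2/3}.
\end{equation}
Every term is sharp up to constants, except for a logarithmic loss in the lower bound for $E_2$. Unequal source sizes are covered as well. Second, it follows that $\cR_0$ is not attainable in general, even when every sampling probability is within a factor of two of uniform. It is attainable when the $P^{(k)}$ are known, so $E_1$ and $E_2$ are the price of not knowing them. Third, our estimator keeps its guarantee when the similarity level is unknown and a tenth of the sources are adversarial, which addresses a question raised by \citet{LXW}. These results concern statistical limits: we do not give a polynomial-time implementation.

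Several of our tools come from earlier work. Estimation by pairwise tests is due to \citet{LeCam} and \citet{Birge}, and we use a multiscale form of it as in \citet{Neykov}. Chaining of robust estimators is taken from \citet{BM}. We apply it to a blockwise estimator of quadratic forms, in the spirit of \citet{JL}. Using pairs of observations to learn about the short side of an unbalanced matrix is familiar from spectral methods \citep{CLCPC}. Perturbing the design together with the regression function is a device from semiparametric lower bounds \citep{Robins}. Our second moment calculation is related to those for masked Wishart matrices and latent space graphs \citep{BBH,GPS}.

Section \ref{sec:setup} states the assumptions. Section \ref{sec:method} describes the estimator, and Section \ref{sec:theory} gives the upper and lower bounds. Section \ref{sec:disc} discusses what remains open. Section \ref{sec:proofs} contains the proofs.

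\section{Problem Setup}\label{sec:setup}

The datasets in \eqref{model} are independent, and each consists of i.i.d.\ pairs. Let $K\ge1$, $n_0\geq 1$ and $h>0$. After transposing if necessary, $m=m_1\le m_2=M$, and $1\le r\le m$. We choose units in which the entries are bounded by one.

\begin{assumption}\label{a1}
$\operatorname{rank}(A_0)\le r$, and $\|A_k\|_\infty\le1$ and $\|A_k-A_0\|_*\le h$ for all $k\geq 0$.
\end{assumption}

\begin{assumption}\label{a2}
For a constant $\mu\ge2$, the probabilities $P^{(k)}_{jl}=\Pb(X_i^{(k)}=e_je_l^T)$ satisfy $\mu^{-1}\le m_1m_2P^{(k)}_{jl}\le\mu$ for all $j,l,k$.
\end{assumption}

Nothing else is known about the $P^{(k)}$, and they may be related to the matrices in any way. Assumption \ref{a2} implies the sampling conditions that \citet[Assumption 3]{LXW} impose on each dataset. We use the same noise class as they do.

\begin{assumption}\label{a3}
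For constants $v>0$ and $L\ge2$, conditionally on $X_i^{(k)}$, the noise $\xi_i^{(k)}$ has mean $0$, variance $v^2$, and moment generating function at most $\exp(L^2\lambda^2v^2)$ at every $\lambda\in\Rb$.
\end{assumption}

The last assumption says that the pooled data do not outnumber the entries, and that each source has on average at least one observation per row.

\begin{assumption}\label{a4}
$N\le m_1m_2$, and $n_k\ge m$ for $k\in[K]$.
\end{assumption}

\subsection{Notation}
\begin{itemize}
\item $d=m_1+m_2$ and $N_S=N-n_0$.
\item $\|A\|$, $\|A\|_*$, $\|A\|_F$ and $\|A\|_\infty$ are the spectral, nuclear, Frobenius and entrywise maximum norms. We write $\|A\|_2=\|A\|_F/\sqrt{m_1m_2}$, and $|x|$ for the Euclidean norm of a vector.
\item $A\odot B$ is the entrywise product, and $[z]_T=(z\wedge T)\vee(-T)$.
\item The constants $c,C,C_1,\dots$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\mu,v,L$.
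\end{itemize}

\section{Methodology}\label{sec:method}

\subsection{Certifying a source from its sampling pattern}

Suppose that we compare two candidates $A,A'$ for the target by their residual sums of squares on source $k$. With $G=A'-A$, the contrast $A_k-A_0$ shifts the expected outcome by a multiple of $\la P^{(k)}\odot G,A_k-A_0\ra$. The worst case of this quantity is
\[
\beta_k(G)=\sup_{\Delta\in\cD}\la P^{(k)}\odot G,\Delta\ra\le h\|P^{(k)}\odot G\|,
\qquad \cD=\{\Delta:\|\Delta\|_*\le h,\ \|\Delta\|_\infty\le2\}.
\]
The comparison is reliable when $\beta_k(G)$ is small relative to $\|G\|_2^2$. A source has too few observations for $P^{(k)}$ to be estimated. Nevertheless, $\beta_k(G)$ has a useful upper confidence bound.

\begin{lemma}\label{lem:cert}
Let $\|G\|_\infty\le2$, $0<\|G\|_2\le\rho$ and $1\le u\le n_k/6$. There is a randomized statistic $\hat\beta_k(G,u)$, computed from the locations $X_i^{(k)}$ only, such that under Assumption \ref{a2}, with probability at least $1-4e^{-u}$,
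\begin{equation}\label{cert}
\beta_k(G)\le\hat\beta_k(G,u)\le C\bigg\{h\|P^{(k)}\odot G\|
+\eta\Big(\frac{\rho\sqrt{m_1m_2}}{n_k}\Big)^{1/2}
+\rho\sqrt{\frac u{n_k}}
+\Big(\frac{\eta^2\rho^2Mu}{n_k^2}\Big)^{1/4}\bigg\}.
\end{equation}
\end{lemma}

Set $\rho^2=t$ and ask how large $u$ can be while the last three terms in \eqref{cert} stay below $t$. For $t\ge\eta^2$ no certificate is needed. This suggests measuring the information in source $k$ at squared distance $t$ by
\begin{equation}\label{info}
I_k(t)=\begin{cases}
n_kt, & t\ge\eta^2,\\[2pt]
\min\big\{n_kt,\ n_k^2t^3/(\eta^2M)\big\}, & t<\eta^2\text{ and }n_kt^{3/2}\ge\eta^2\sqrt{m_1m_2},\\[2pt]
0,&\text{otherwise}.
\end{cases}
\end{equation}
The ratio $I_k(t)/t$ is nondecreasing and right continuous. Put $I(t)=\sum_{k=1}^KI_k(t)$ and
\begin{equation}\label{R}
\psi=\min\{t>0:I(t)\ge rM\},\qquad
\cR=\min\Big\{1,\ \frac{rM}{n_0},\ \psi+\eta^2\wedge C_h\Big\}.
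\end{equation}
Assumption \ref{a4} gives $\psi\ge rM/N_S\ge1/m$ and $\cR\ge1/m$. Replacing $rM/N$ by $rM/N_S$ changes \eqref{R0} and \eqref{rate} by at most a factor of two. If $n_1=\dots=n_K=n$, then $\psi=(rM/N_S)\vee\{\eta^2\wedge(E_1\vee E_2)\}$, so $\cR$ has the order of \eqref{rate}.

\subsection{A voting algorithm for matrix completion}

Algorithm \ref{alg}, which we call \textbf{CertMC}, halves its error at every stage. The sources first vote on those comparisons for which they are certified. The target data then choose among the surviving candidates. Some comparisons cannot be certified, but they leave few well separated survivors, so a small target sample suffices for the final choice.

Fix $\omega=1/(16\mu^2)$ and large constants $C_1,C_2$. Let $x_j=2^{-j}$ and $t_j=x_j^2/C_2$. Let $J$ be the largest $j\ge0$ with $t_j\ge\cR$; if there is none, the output is $0$. Distances are measured in $\|\cdot\|_2$. Let $\mathcal N_j$ be a fixed maximal $\omega^3x_j$-separated subset of $\{A:\operatorname{rank}(A)\le r,\|A\|_\infty\le1\}$. Ties are broken by a fixed rule.

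\begin{algorithm}[ht]
\caption{CertMC}\label{alg}
\KwData{Target and source data; $r$ and $h$.}
Set $\hat A^0=0$. Take disjoint target batches of sizes $n_{0,j}=\lfloor2^{j-J-1}n_0\rfloor$, $0\le j\le J$\;
\For{$j=0,\dots,J$}{
The candidates are the points of $\mathcal N_j$ within $2x_j$ of $\hat A^j$\;
\textbf{Voting step} (only if $t_j\ge\psi$): Put $u_k=C_1I_k(t_j)$ and $\bar u=\sum_ku_k$, and ignore sources with $u_k=0$. Consider every pair of candidates whose difference $G$ has $\|G\|_2\ge\omega^2x_j$. Source $k$ is \emph{certified} for this pair if $t_j\ge\eta^2$ or $\hat\beta_k(G,u_k)\le\|G\|_2^2/(8\mu)$. Each certified source casts weight $u_k$ against the member with the larger residual sum of squares on its data. Delete every candidate that receives weight at least $\bar u/3$ in some pair\;
\textbf{Refitting step}: Let $\cC$ be a maximal $\omega^2x_j$-separated subset of the remaining candidates. Let $\hat A^{j+1}$ minimize the residual sum of squares on target batch $j$ over $\cC$ (if $\cC=\emptyset$, keep $\hat A^j$)\;
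}
Output $\hat A=\hat A^{J+1}$.
\end{algorithm}

When $r$ and $h$ are unknown, we run CertMC with half of the target sample for every $r'\in[m]$ and every $h'=2^i\sqrt M$ with $0\le i\le\lceil\log_2(2m)\rceil$. We return the output with the smallest residual sum of squares on the other half. We call this procedure \textbf{A-CertMC}.

\section{Theory}\label{sec:theory}

\subsection{Theory on CertMC}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{a1}--\ref{a4} hold. For suitable constants $C_1,C_2$, the output of CertMC satisfies, with probability at least $1-4e^{-M}$,
\[
\frac{\|\hat A-A_0\|_F^2}{m_1m_2}\le C_2\cR .
\]
If $n_1=\dots=n_K$, the same holds after up to $K/10$ source datasets are replaced by arbitrary datasets of the same size. The replacement may depend on the parameters and on all source data, but not on the target sample.
\end{theorem}

The next theorem shows that the new terms are unavoidable. The supremum is over all matrices, sampling distributions and noise laws that satisfy Assumptions \ref{a1}--\ref{a3}.

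\begin{theorem}\label{thm:lower}
Suppose that Assumption \ref{a4} holds and that $M$ exceeds an absolute constant. Then
\[
\inf_{\hat A}\sup\ \Pb\bigg(\frac{\|\hat A-A_0\|_F^2}{m_1m_2}\ge c\,\frac{\cR}{\log d}\bigg)\ge\frac12 .
\]
If $n_1=\dots=n_K=n$, then $\cR/\log d$ can be replaced by
\[
\min\Big\{1,\ \frac{rM}{n_0},\ \frac{rM}N+\eta^2\wedge\big(C_h+E_1+E_2'\big)\Big\},
\qquad E_2'=\frac{E_2}{(\log d)^{1/3}}\wedge\frac1{\log d}.
\]
\end{theorem}

\noindent Four remarks help to interpret these bounds.

\begin{itemize}
\item[1.] If the $P^{(k)}$ are known, we can run CertMC with $\hat\beta_k=\beta_k$ and $I_k(t)=n_kt$. The proof of Theorem \ref{thm:upper} is unchanged and gives the rate $\cR_0$.

\item[2.] The gap between $\cR$ and $\cR_0$ can be polynomial. Take $m_1=m_2=m$, $r=m^{1/2}$, $\eta=1$, $n_0=m^{1.6}$, $n=m^{1.3}$ and $K=m^\kappa$. The two rates have the following orders.
\begin{center}
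\begin{tabular}{c|cccc}
\hline
 & $\kappa\le0.3$ & $0.3\le\kappa\le0.35$ & $0.35\le\kappa\le0.5$ & $0.5\le\kappa<0.7$\\
\hline
Known sampling & $m^{-0.1}$ & $m^{0.2-\kappa}$ & $m^{0.2-\kappa}$ & $m^{-0.3}$\\
Unknown sampling & $m^{-0.1}$ & $m^{0.2-\kappa}$ & $m^{-(0.1+\kappa)/3}$ & $m^{-0.2}$\\
\hline
\end{tabular}
\end{center}
Transfer still gives a polynomial gain. As sources are added, the error first falls like $1/K$, then like $K^{-1/3}$, and then stays at $E_2$.

\item[3.] Unknown sampling costs nothing when $n_k\ge n_0$ for all $k$, because then $I_k(t)=n_kt$ for $C_h\le t\le1$. Much smaller sources can suffice. For equal sizes, $E_1\vee E_2\le C_h$ holds exactly when
\[
\frac n{n_0}\ge\max\Big\{\sqrt{\frac{C_hm}{M}},\ \frac{rM/N_S}{C_h}\Big\}.
\]

\item[4.] The exponents come from targets supported on a fraction $t$ of the rows. On those rows, a contrast with entries of constant size can have rank $s=\eta^2/t$. A source can oversample the entries where its contrast opposes the target, so that a single observation says nothing about the target. Pairs of observations in a common column then carry information of order $(nt)^2/(sM)$ per source. Setting the total over $K$ sources equal to $rM$ gives $E_1$. Even this information is unavailable if the rank $s$ structure cannot be located, which happens when $nt\lesssim s\sqrt{tm_1m_2}$. This gives $E_2$.
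\end{itemize}

\subsection{Theory on A-CertMC}

\begin{theorem}\label{thm:adapt}
Suppose that Assumptions \ref{a1}--\ref{a4} hold and $n_0\ge2m\log d$. With probability at least $1-d^{-1}-4e^{-M}$, the output of A-CertMC satisfies $\|\hat A-A_0\|_F^2/(m_1m_2)\le C\cR$. This remains true under the corruption allowed in Theorem \ref{thm:upper}.
\end{theorem}

The corrupted sources need not be separated from the target. Since $\cR\le rM/n_0$ for every $h$, the guarantee is never worse in order than the target-only rate.

\section{Discussion}\label{sec:disc}

With unknown and heterogeneous sampling, the value of source data depends on how they are divided among the sources. The function \eqref{info} describes this dependence.

Several questions remain. We do not know whether $\cR$ is attainable in polynomial time. The logarithmic loss in Theorem \ref{thm:lower} comes from keeping the entries of a random low-rank matrix bounded, and we have not determined the exact logarithmic factor. Our least favorable responses take three values, and we do not claim the lower bound for exactly Gaussian noise. Finally, the rate may be different when $N\gg m_1m_2$, or when the upper bound in Assumption \ref{a2} is relaxed to a bound on row and column sums.

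\section{Proofs}\label{sec:proofs}

We use the following standard facts. In (F2)--(F4), $g$ has independent standard Gaussian entries.

\begin{itemize}
\item[(F1)] In either the Frobenius or the spectral norm, the $m_1\times m_2$ matrices of rank at most $k$ and norm at most $\rho$ have an $\varepsilon\rho$-net of size at most $(5/\varepsilon)^{k(m_1+m_2)}$, for $0<\varepsilon\le1$. To see this, write such a matrix as $XY^T$ with $X$ of norm at most $\rho$ and $\|Y\|\le1$, and apply the volume bound to each factor.
\item[(F2)] For any norm $\Phi$, a Euclidean ball of radius $\rho$ is covered by at most $\exp\{C(\rho\,\Eb\Phi(g)/\varepsilon)^2\}$ balls of $\Phi$-radius $\varepsilon$ \citep{PT}.
\item[(F3)] $\Eb\|B\odot g\|\lesssim\max_i(\sum_jB_{ij}^2)^{1/2}+\max_j(\sum_iB_{ij}^2)^{1/2}+(\sum_{ij}B_{ij}^4)^{1/4}$ \citep{Latala}.
\item[(F4)] For a subset $T$ of a seminormed space, let $\gamma_\alpha(T)=\inf\sup_{x\in T}\sum_{l\ge0}2^{l/\alpha}\operatorname{dist}(x,T_l)$, where the infimum is over subsets $T_l$ of the space with $|T_l|\le2^{2^l}$. In Euclidean space, $\gamma_2(T)\lesssim\Eb\sup_{x\in T}\la g,x\ra$ \citep{T87}.
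\item[(F5)] If a set has probability at least $1/2$ under a product of $J$ probability measures, then the Hamming distance to it is at least $x$ with probability at most $2e^{-x^2/J}$ \citep[Proposition 2.1.1]{T95}.
\item[(F6)] The uniform measure on a product of spheres of radius $\sqrt s$ in $\Rb^s$, $s\ge3$, satisfies $\operatorname{Ent}(f^2)\le4\Eb|\nabla f|^2$ \citep{MW}. Hence $\Eb e^{f-\Eb f}\le\Eb e^{2|\nabla f|^2}$ for Lipschitz $f$, and $\Eb e^{2f^2}\le e^{4\Eb f^2}$ if $f$ is $\frac14$-Lipschitz \citep{BG,AMS}.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{lemma}\label{lem:ls}
Let $\|A\|_\infty,\|A'\|_\infty\le1$ and $G=A'-A$. Suppose that $\la P^{(k)}\odot G,A_k-A\ra\le\|G\|_2^2/(4\mu)$. On $n$ observations from the $k$-th model, the residual sum of squares of $A'$ is at most that of $A$ with probability at most $\exp(-cn\|G\|_2^2)$.
\end{lemma}

\begin{proof}
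One observation contributes $V=\la X,G\ra^2-2\la X,G\ra(Y-\la X,A\ra)$ to the difference of the two sums. We have $\Eb V\ge\|G\|_2^2/(2\mu)$ and $|V|\le|\la X,G\ra|(6+2|\xi|)$, so that $\Eb V^2e^{|V|}\le C\|G\|_2^2$. For $0<\lambda\le1$, $\Eb e^{-\lambda V}\le1-\lambda\Eb V+\lambda^2\Eb V^2e^{|V|}$. Take a small constant $\lambda$ and apply Chernoff's bound.
\end{proof}

We will also use the bound $\la P^{(k)}\odot G,D\ra\le\mu\|G\|_2\|D\|_2$.

If the algorithm has no stage, then $\|A_0\|_2^2\le1<C_2\cR$. Otherwise we show by induction that $\|\hat A^j-A_0\|_2\le x_j$. This holds for $j=0$, and for $j=J+1$ it gives the theorem. Fix a stage, assume the claim for it, and write $x=x_j$ and $t=t_j$.

Let $\mathcal B$ be the deterministic set of points of $\mathcal N_j$ within $3x$ of $A_0$. It contains all candidates, and $\log|\mathcal B|\le CrM$ by (F1). Fix $A^\circ\in\mathcal B$ within $\omega^3x$ of $A_0$. It is a candidate. We choose $C_1$ first and then $C_2$. No other constant depends on them.

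\subsubsection{Analysis of the voting step}

Suppose that $t\ge\psi$, so $t\ge1/m$. Whenever $I_k(t)>0$ we have $I_k(t)\ge1$. Indeed $n_kt\ge1$, and in the second case of \eqref{info}, $n_k^2t^3/(\eta^2M)\ge\eta^2m\ge1$. Thus every positive weight satisfies $40\le u_k\le n_k/6$, provided that $C_1\ge40$ and $C_2\ge6C_1$.

If $\mathcal E_k$ are independent events with $\Pb(\mathcal E_k)\le e^{-u_k/2}$, then $\Eb\exp(u_k\mathbf 1_{\mathcal E_k}/2)\le2\le e^{u_k/40}$. Therefore
\begin{equation}\label{chernoff}
\Pb\Big(\sum_ku_k\mathbf 1_{\mathcal E_k}\ge\bar u/10\Big)\le e^{-\bar u/40}.
\end{equation}
We apply this twice, both times to the uncorrupted data.

\emph{Few sources vote against $A^\circ$.} Let $A'\in\mathcal B$ and $G=A'-A^\circ$, with $\|G\|_2\ge\omega^2x$. If $\beta_k(G)\le\|G\|_2^2/(8\mu)$, then
\[
\la P^{(k)}\odot G,A_k-A^\circ\ra\le\beta_k(G)+\mu\omega^3x\|G\|_2\le\|G\|_2^2/(4\mu).
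\]
By Lemma \ref{lem:ls}, source $k$ then votes against $A^\circ$ with probability at most $\exp(-c\omega^4C_2n_kt)\le e^{-u_k/2}$. For $t\ge\eta^2$ and large $C_2$ this is always the case, because $\beta_k(G)\le\mu\eta\|G\|_2\le\mu x\|G\|_2/\sqrt{C_2}$. If instead $\beta_k(G)>\|G\|_2^2/(8\mu)$, Lemma \ref{lem:cert} shows that source $k$ is certified with probability at most $4e^{-u_k}\le e^{-u_k/2}$. By \eqref{chernoff}, the weight against $A^\circ$ in this pair is below $\bar u/10$, except with probability $e^{-\bar u/40}$.

\emph{Pairs that are close in a weaker norm are certified.} Suppose that $t<\eta^2$, and define the norm
\[
\Phi(G)=\sum_k\frac{u_k}{\bar u}\,h\|P^{(k)}\odot G\|.
\]
Consider a pair in $\mathcal B$ whose difference has $\|G\|_2\ge\omega^2x$ and $\Phi(G)\le c_1x^2$. The sources with $h\|P^{(k)}\odot G\|\le10c_1x^2$ carry weight at least $9\bar u/10$. For them, take $\rho=6x$ and $u=u_k$ in \eqref{cert}. By \eqref{info}, the right side is at most
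\[
C\Big\{c_1x^2+x^{1/2}t^{3/4}+x\sqrt{C_1t}+(C_1x^2t^3)^{1/4}\Big\}\le\frac{\omega^4x^2}{8\mu},
\]
once $c_1$ is a small constant and $C_2$ is large. By \eqref{chernoff}, the certified sources carry weight at least $8\bar u/10$, except with probability $e^{-\bar u/40}$.

Since $\bar u=C_1I(t)$ and $I(t)\ge rM$, for large $C_1$ both conclusions hold for all pairs in $\mathcal B$ outside an event of probability $2|\mathcal B|^2e^{-\bar u/40}\le e^{-I(t)}$. The permitted corruption changes each total weight by at most $\bar u/10$. With or without it, $A^\circ$ receives less than $\bar u/5$ in every pair, and so survives. Each pair just considered has certified weight at least $7\bar u/10>2\bar u/3$, so if both members are candidates, one is deleted.

It follows that distinct points of $\cC$ are more than $c_1x^2$ apart in $\Phi$. They lie in a Frobenius ball of radius $3x\sqrt{m_1m_2}$, and (F3) gives $\Eb\Phi(g)\lesssim h\sqrt M/(m_1m_2)$. By (F2),
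\begin{equation}\label{list}
\log|\cC|\le C\eta^2M/x^2\qquad\text{if }\psi\le t<\eta^2 .
\end{equation}
If $t\ge\psi\vee\eta^2$, every source is certified for every pair, and so $|\cC|=1$.

\subsubsection{Analysis of the refitting step}

We work on the event just described, if there was a vote. Since $A^\circ$ remains, $\cC$ contains a point $A^*$ within $2\omega^2x$ of $A_0$. If $|\cC|=1$, the induction step is complete. Otherwise we claim that
\begin{equation}\label{budget}
n_0t_J\ge M\qquad\text{and}\qquad\log|\cC|\le Cn_0t_J .
\end{equation}
If $t_J\ge rM/n_0$, this follows from $\cC\subset\mathcal B$. If not, then $\cR\le t_J<1$ gives $t_J\ge\psi+\eta^2\wedge C_h$. As $|\cC|>1$, we have $t_J\le t<\eta^2$, and hence $t_J\ge C_h$. Thus $n_0t_J\ge\eta^2M/t_J\ge M$, and \eqref{budget} follows from \eqref{list}.

By \eqref{budget}, $2^{-J-1}n_0\ge1$, so $n_{0,j}x^2\ge2^{J-j-2}C_2n_0t_J$. The set $\cC$ is independent of target batch $j$. Every $A\in\cC$ with $\|A-A_0\|_2>x/2$ has $\|A-A^*\|_2\ge x/4$, so Lemma \ref{lem:ls} applies to the pair $(A^*,A)$ with $k=0$. For large $C_2$, the probability that such an $A$ is selected is at most
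\[
|\cC|\exp(-cn_{0,j}x^2)\le\exp(-2^{J-j}M).
\]
These probabilities sum to at most $2e^{-M}$. So do the probabilities $e^{-I(t_j)}$ of the voting stages, because $I(4t)\ge4I(t)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Call $\tau$ a \emph{lower bound} if $\inf_{\hat A}\sup\Pb(\|\hat A-A_0\|_2^2\ge c\tau)\ge1/2$. A sum of boundedly many lower bounds is a lower bound. Throughout, $\varepsilon$ is a sufficiently small constant.

\subsubsection{The hypotheses and the bound $\cR_0$}

Let $z_0=1\wedge(v/2)$. For $|z|\le z_0$, define a law on $\{-2v,0,2v\}$ by
\[
p_z(\pm2v)=\frac{(v\pm z)^2}{8v^2},\qquad p_z(0)=1-\frac{v^2+z^2}{4v^2}.
\]
It has mean $z$ and variance $v^2$, and its three probabilities are at least $1/32$. An entry with value $z$ will have response law $p_z$. Assumption \ref{a3} holds by Hoeffding's lemma, and $\KL(p_z\|p_0)\le Cz^2$.

Put $M'=\lfloor M/2\rfloor$. Take $r'\le r$, a multiple $m'\le m$ of $r'$, and $0<b\le z_0$. By the Varshamov--Gilbert bound, there are at least $e^{r'M'/8}$ sign matrices of size $r'\times M'$, any two of which differ in at least a quarter of their entries. Stacking $m'/r'$ copies of one of them gives $\Theta\in\{\pm1\}^{m'\times M'}$. Let $A_0$ equal $b[\Theta,\Theta]$ on its upper left $m'\times2M'$ block, which we call active, and zero elsewhere. The active block is a fraction
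\[
\alpha=\frac{2m'M'}{m_1m_2}\in\Big[\frac{m'}{2m},\frac{m'}m\Big]
\]
of the matrix, and distinct targets are at squared distance at least $b^2\alpha$. The target is sampled uniformly, so the divergence of its data from the law with $A_0=0$ is at most $Cn_0b^2\alpha$.

For each $\Theta$ we may draw the source parameters from any prior on the model class. Let $\Pb_\Theta$ be the resulting law of all data. By Fano's inequality, $b^2\alpha$ is a lower bound if there is one law $\Qb$ with
\begin{equation}\label{fano}
\KL(\Pb_\Theta\|\Qb)\le r'M/100\qquad\text{for every }\Theta .
\end{equation}

First sample all sources uniformly, let $\Qb$ be the law under which all matrices are zero, and take $m'=r'\lfloor m/r'\rfloor$ and $b^2=\varepsilon\tau$. For $\tau=1\wedge(rM/N)$, take $r'=r$ and $A_k=A_0$. For $\tau=\min\{1,rM/n_0,C_h,\eta^2\}$, take $r'=\lceil\tau n_0/M\rceil$ and $A_k=0$. The latter choice is admissible because
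\[
\frac{\|A_0\|_*^2}{m_1m_2}\le r'b^2\le\varepsilon\Big(\tau+\frac{\tau^2n_0}M\Big)\le2\varepsilon\eta^2 .
\]
In both cases the divergence is at most $C\varepsilon r'M$. Both values of $\tau$, and hence $\cR_0$, are lower bounds.

\subsubsection{Hiding the target in the sampling distributions}

\begin{lemma}\label{lem:hide}
Let $\ell\in\{1,\log d\}$ and $0<\tau\le\min\{1/\ell,\ rM/n_0,\ \eta^2\}$. Let $\cK=[K]$ if $\ell=1$, and let $\cK=\{k\in[K]:n_k\ell^{1/2}\tau^{3/2}>\eta^2\sqrt{m_1m_2}\}$ if $\ell=\log d$. Then $\tau$ is a lower bound, provided that
\begin{equation}\label{cond}
\sum_{k\in\cK}\min\Big\{n_k\ell\tau,\ \frac{n_k^2\ell^2\tau^3}{\eta^2M}\Big\}\le rM .
\end{equation}
\end{lemma}

\begin{proof}
Let $s=\lceil3\eta^2/\tau\rceil$, so $3\le s\le4\eta^2/\tau$. If $s>r$, then $\tau^2\le(4\eta^2/r)(rM/n_0)=4C_h^2$. If $\varepsilon\ell\tau m<r$, then $\tau\le r/(\varepsilon m)\le rM/(\varepsilon N)$. In either case $\tau\lesssim\cR_0$ and we are done.

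Otherwise take $r'=r$, and let $m'$ be the largest multiple of $r$ not exceeding $\varepsilon\ell\tau m$. Then $s\le r\le m'\le M'$ and $\varepsilon\ell\tau/4\le\alpha\le\varepsilon\ell\tau$. Put $T=3\sqrt\ell$ and $b=z_0/(15T)$. Then $b^2\alpha\asymp\varepsilon\tau$, and the target data contribute at most $C\varepsilon rM$ to \eqref{fano}.

\emph{The prior.} Independently for each source, draw $Z\in\Rb^{m'\times M'}$ as follows.
\begin{itemize}
\item For $k\in\cK$, split the rows into $s$ fixed groups of size at most $2m'/s$. The intersection of a group with a column is a cell. Let $Z$ be constant on each cell, with independent uniform signs.
\item For $k\notin\cK$, let $Z=UV^T/\sqrt s$, where the rows of $U\in\Rb^{m'\times s}$ and $V\in\Rb^{M'\times s}$ are independent and uniform on the sphere of radius $\sqrt s$.
\end{itemize}
In both cases $\|Z\|_*^2\le sm'M'$. The entries of $Z$ have a common symmetric law, with $\Eb Z_{11}^2=1$ and $\Eb Z_{11}^4\le3$. Since $[z]_1[z]_T\ge z^2\wedge1\ge z^2/6-z^4/144$, the number $\delta=2b/\Eb([Z_{11}]_1[Z_{11}]_T)$ is at most $14b$. For $\theta=\pm1$ put
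\[
a_\theta(z)=b\theta+\delta[z]_T,\qquad w_\theta(z)=1-\theta[z]_1/2 .
\]
At the active position $(i,j)$ with $j\le M'$, let $A_k$ equal $a_{\Theta_{ij}}(Z_{ij})$ and let $m_1m_2P^{(k)}$ equal $w_{\Theta_{ij}}(Z_{ij})$. At $(i,j+M')$, use $-Z_{ij}$ in place of $Z_{ij}$. Elsewhere let $A_k=0$ and $m_1m_2P^{(k)}=1$. Because $w_\theta(z)+w_\theta(-z)=2$, $P^{(k)}$ is a probability distribution, and it satisfies Assumption \ref{a2}. Also $\|A_k\|_\infty\le15bT=z_0$.

For $k\notin\cK$ we condition the prior on the event
\[
\mathcal G=\big\{\|Z\|_\infty\le T,\ \|U\|\le C\sqrt{m'},\ \|V\|\le C\sqrt{M'}\big\}.
\]
Here $T=3\sqrt{\log d}$. The bound $\Pb(|Z_{11}|>T)\le2e^{-T^2/2}$ and the norm bound for matrices with independent isotropic sub-Gaussian rows \citep[Theorem 4.6.1]{Vershynin} give $\Pb(\mathcal G)\ge0.999$. Expectations below refer to the unconditioned law. Under the prior, $A_k-A_0$ equals $\delta[Z,-Z]$ on the active block for every source. Hence
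\[
\|A_k-A_0\|_*^2/(m_1m_2)\le\delta^2\alpha s\le4\varepsilon\eta^2\le\eta^2,
\]
and Assumption \ref{a1} holds.

\emph{One observation is uninformative.} By symmetry and the choice of $\delta$, at the argument $Z_{11}$ we have
\[
\Eb w_\theta=1,\qquad\Eb w_\theta a_\theta=0,\qquad\Eb w_\theta a_\theta^2=\delta^2\Eb[Z_{11}]_T^2-b^2 .
\]
Since $p_z(y)$ is quadratic in $z$, the law $q(y)=\Eb\,w_\theta(Z_{11})p_{a_\theta(Z_{11})}(y)\ge1/32$ does not depend on $\theta$. The functions
\[
\phi_{\theta,y}(z)=w_\theta(z)p_{a_\theta(z)}(y)/q(y)-1
\]
are bounded by $C$, are $C$-Lipschitz, and satisfy $\Eb\phi_{\theta,y}(\pm Z_{11})=0$.

Under $\Qb$, let source $k$ be sampled uniformly, with response law $q$ on the active block and $p_0$ elsewhere, and let the target matrix be zero. Let $Z'$ be an independent copy of $Z$. The one-observation likelihood ratios given $Z$ and given $Z'$ have inner product $1+(m_1m_2)^{-1}\sum_{ij}k_{ij}(Z_{ij},Z'_{ij})$ in $L^2(\Qb)$, where
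\[
k_{ij}(z,z')=\sum_{\iota=\pm1}\sum_yq(y)\,\phi_{\Theta_{ij},y}(\iota z)\,\phi_{\Theta_{ij},y}(\iota z').
\]
Put $p=n_k/(m_1m_2)$ and $\Psi=p\sum_{ij}k_{ij}(Z_{ij},Z'_{ij})$. Let $\KL_k$ be the contribution of source $k$ to \eqref{fano}. From $\KL\le\log(1+\chi^2)$ and $1+x\le e^x$ we get
\begin{equation}\label{second}
\KL_k\le\log\Eb e^\Psi\quad(k\in\cK),\qquad
\KL_k\le\tfrac1{200}+\log\Eb\big[e^\Psi\mathbf 1\{\|V\|\le C\sqrt{M'},\|U'\|\le C\sqrt{m'}\}\big]\quad(k\notin\cK).
\end{equation}

\emph{Sources in $\cK$.} Here $\Psi$ is a sum of $sM'$ independent centered terms, one for each cell, and each is bounded by $Cpm'/s$. The trivial bound and Hoeffding's lemma give
\[
\KL_k\le C\min\{n_k\alpha,\ n_k^2\alpha^2/(sM)\}.
\]
By \eqref{cond}, these terms sum to at most $C\varepsilon rM$.

\emph{Sources outside $\cK$.} Put $\varrho_k=p\sqrt{m'M'}$. By the definition of $\cK$,
\[
\varrho_k\le n_k\sqrt{\varepsilon\ell\tau/(m_1m_2)}\le\sqrt\varepsilon\,\eta^2/\tau\le\sqrt\varepsilon\,s .
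\]
Fix $V$ and $U'$ that satisfy the bounds in \eqref{second}. By rotation invariance, this does not change the marginal laws of $Z_{ij}$ and $Z'_{ij}$. In particular $\Eb_U\Psi=0$ for every $V'$. The Euclidean gradient of $\Psi$ in $U$ is $pDV/\sqrt s$, where $D_{ij}=\partial_1k_{ij}(Z_{ij},Z'_{ij})$ exists almost surely. By (F6),
\[
\Eb_Ue^\Psi\le\Eb_Ue^{2f^2},\qquad f=p\|DV\|_F/\sqrt s .
\]
Now fix $U$ and regard $f$ as a function of $V'$. Since $D_{ij}$ is $C$-Lipschitz in $Z'_{ij}$, the Lipschitz constant of $f$ is at most $Cp\|V\|\|U'\|/s\le C\varrho_k/s\le1/4$. For each $i$, the variables $D_{ij}$, $j\le M'$, are independent, centered and bounded. The rows of $V$ have squared norm $s$, so $\Eb_{V'}f^2\le Cp^2m'M'=C\varrho_k^2$. The second part of (F6) now gives $\KL_k\le1/200+C\varrho_k^2$. By Assumption \ref{a4}, $K\le M$ and
\[
\sum_{k\notin\cK}\varrho_k^2\le\sqrt\varepsilon\,s\cdot\frac{\sqrt\varepsilon\,N}{\sqrt{m_1m_2}}\le\varepsilon rM .
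\]
The total divergence is at most $(C\varepsilon+1/200)rM$, and \eqref{fano} holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $t=\frac12\min\{1,rM/n_0,\eta^2,\psi\}$, $\ell=\log d$ and $\tau=t/\ell$. For $k\in\cK$, the second case of \eqref{info} applies at $t$, and the summand in \eqref{cond} is at most $I_k(t)$. Since $t<\psi$, \eqref{cond} holds, and $t/\log d$ is a lower bound. Also $\psi\le\eta^2\vee(rM/N_S)$, so $\psi\le rM/N_S+\psi\wedge\eta^2$ and $\cR\lesssim\cR_0+t$. This proves the first claim.

Now let the sizes be equal. For $\ell=1$ and $\tau=\min\{1,rM/n_0,\eta^2,E_1\}$, condition \eqref{cond} holds by the definition of $E_1$. For $\ell=\log d$ and $\tau=\min\{rM/n_0,\eta^2,E_2'\}$, the set $\cK$ is empty. Adding these two lower bounds to $\cR_0$ proves the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:adapt}}

The rate $\cR$ is nondecreasing in $h$. By \eqref{info}, doubling $h$ multiplies it by at most $4$. For $h\le\sqrt M$ we have $\eta^2\le1/m\le rM/N_S=\psi$, so $\cR$ varies by at most a factor of $2$ in this range. Also $\|A_k-A_0\|_*\le2m\sqrt M$ always holds. Hence some point of the grid satisfies Assumption \ref{a1} and has rate at most $C\cR$, even with half of the target sample.

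By Theorem \ref{thm:upper}, with probability at least $1-4e^{-M}$, one of the at most $d^2$ outputs, say $A^*$, has $\|A^*-A_0\|_2^2\le C\cR$. We have $n_0\cR\ge2\log d$. By Lemma \ref{lem:ls}, for a large constant $C'$, any given output $A$ with $\|A-A^*\|_2^2\ge C'\cR$ is selected with conditional probability at most $d^{-3}$. A union bound completes the proof. \qed

\subsection{Technical lemmas}

It remains to prove Lemma \ref{lem:cert}. We drop the index $k$. Draw a Poisson variable with mean $n/2$ and use that many locations. It exceeds $n$ with probability at most $e^{-n/6}\le e^{-u}$, in which case we set $\hat\beta=\infty$. At this cost in probability, we may assume that the counts of the entries are independent Poisson variables with means $nP_{ij}/2$. Multiplied by $2/n$, they form a vector with mean $P$ and covariance at most $\sigma^2\Id$, where
\[
\sigma^2=\frac{2\mu}{nm_1m_2}.
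\]

\subsubsection{Confidence bounds for quadratic functionals}

Regard $P$ as a vector. For a functional $q(P)=P^TBP+f^TP$ with $B$ symmetric, put
\[
e_u(q)=\sigma\sqrt u\,(|BP|+|f|)+\sigma^2\big(\sqrt u\,\|B\|_F+u\|B\|\big).
\]

\begin{lemma}\label{lem:quad}
For every such $q$ and every $u\ge1$, there is a statistic $\bar q$ such that $0\le\bar q-q(P)\le Ce_u(q)$ with probability at least $1-e^{-u}$.
\end{lemma}

\begin{proof}
In this proof let $J=\lceil16(u+2)\rceil$. Assign the locations independently and uniformly to $2J$ groups. After rescaling the counts, we obtain independent vectors $\zeta_i,\zeta_i'$, $i\in[J]$, with mean $P$ and covariance at most $2J\sigma^2\Id$. For $S\subset[J]$ with $|S|\ge J/2$, let $\zeta_S,\zeta_S'$ be the averages over $S$, and put $q_S=\zeta_S^TB\zeta_S'+f^T\zeta_S$. Write $z_i=(\zeta_i-P)/J$, $z_i'=(\zeta_i'-P)/J$ and $\mathcal V=\{B\sum_ia_iz_i':a\in[-1,1]^J\}$. Then
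\[
|q_S-q(P)|\le2\sum_i|z_i^T(BP+f)|+2\sum_i|(z_i')^TBP|+4\sup_{y\in\mathcal V}\sum_i|z_i^Ty| .
\]
For any fixed bounded set $\mathcal Y$, symmetrization and contraction give
\begin{equation}\label{sym}
\Eb\sup_{y\in\mathcal Y}\sum_i|z_i^Ty|\le\sigma\sqrt{2J}\sup_{y\in\mathcal Y}|y|+4\,\Eb\sup_{y\in\mathcal Y}\Big|\sum_i\theta_iz_i^Ty\Big|,
\end{equation}
where the $\theta_i$ are independent signs. Apply this to $\mathcal V$, conditionally on the $z_i'$. The expectation of the last supremum is
\[
\Eb\sum_{l}\Big|\Big(\sum_i\theta_iz_i\Big)^TBz'_l\Big|\le2\sigma^2\sqrt J\,\|B\|_F .
\]
Moreover $\sup_{\mathcal V}|y|=\sup_{|x|\le1}\sum_i|(z_i')^TBx|$. By \eqref{sym}, this has expectation at most $C\sigma(\sqrt J\|B\|+\|B\|_F)$. Altogether $\Eb\max_S|q_S-q(P)|\le Ce_u(q)$.

Call a sample good if all $q_S$ are within $2Ce_u(q)$ of $q(P)$. This has probability at least $1/2$. By (F5), with probability at least $1-e^{-u}/2$, the pairs $(\zeta_i,\zeta_i')$ agree with those of a good sample on a set $S_0$ of size at least $3J/4$. Define
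\[
\hat q=\min_{|S_1|\ge3J/4}\ \max_{|S_2|\ge3J/4}q_{S_1\cap S_2}.
\]
Taking $S_1=S_0$ bounds $\hat q$ from above, and taking $S_2=S_0$ bounds it from below. Thus $|\hat q-q(P)|\le2Ce_u(q)$.

The only unknown quantity in $e_u(q)$ is $|BP|$. Put $\lambda=\sigma(\|B\|_F+\sqrt u\|B\|)$, so that $e_u(q)=\sigma\sqrt u(|BP|+|f|+\lambda)$. The same construction for $P^TB^2P$ gives $\hat q_2$ with $|\hat q_2-|BP|^2|\le C(\lambda|BP|+\lambda^2)$, with probability at least $1-e^{-u}/2$. On this event $(\hat q_2\vee0)^{1/2}+\lambda\asymp|BP|+\lambda$. Take $\bar q=\hat q+C\sigma\sqrt u\{(\hat q_2\vee0)^{1/2}+|f|+\lambda\}$ with $C$ large.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $T$ be a compact subset of a finite-dimensional space with known seminorms $\|\cdot\|_\circ$ and $\|\cdot\|_\bullet$. Let $q_H$, $H\in T$, be functionals as above that depend continuously on $H$. Let $u\ge1$ and suppose that
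\[
e_w(q_H-q_{H'})\le\Lambda\big(\sqrt w\,\|H-H'\|_\circ+w\|H-H'\|_\bullet\big)\qquad\text{for all }H,H'\in T,\ w\ge u,
\]
where $\Lambda$ may depend on $P$. For every $\varepsilon>0$ there is a statistic $S$ such that, with probability at least $1-e^{-u}$,
\[
0\le S-\max_{H\in T}q_H(P)\le\varepsilon+C\max_{H\in T}e_u(q_H)+C\Lambda\big\{\gamma_2(T,\|\cdot\|_\circ)+\gamma_1(T,\|\cdot\|_\bullet)\big\}.
\]
\end{lemma}

\begin{proof}
By uniform continuity, some finite subset of $T$ attains the maximum to within $\varepsilon$ for all probability vectors $P$. Adding $\varepsilon$ to the statistic, we may therefore assume that $T$ is finite.

Take nearly optimal sequences $T_l^\circ$ and $T_l^\bullet$ for $\gamma_2$ and $\gamma_1$. For each $(a,a')\in T_l^\circ\times T_l^\bullet$, fix a point of $T$ that minimizes $2^{l/2}\|\cdot-a\|_\circ+2^l\|\cdot-a'\|_\bullet$. Let $\pi_lH$ be the point attached to the nearest $a$ and $a'$ to $H$. Then $\pi_l$ takes at most $2^{2^{l+1}}$ values, and the triangle inequality gives
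\[
\sum_l\big(2^{l/2}\|H-\pi_lH\|_\circ+2^l\|H-\pi_lH\|_\bullet\big)\le C(\gamma_2+\gamma_1).
\]
For large $l$ we may let $\pi_l$ be the identity. Choose $l_0$ with $u\le2^{l_0}<2u$ and write
\[
q_H=q_{\pi_{l_0}H}+\sum_{l>l_0}(q_{\pi_lH}-q_{\pi_{l-1}H}).
\]
At level $l$ there are at most $2^{2^{l+2}}$ distinct terms. Replace each nonzero term by its bound from Lemma \ref{lem:quad} with confidence parameter $2^{l+3}$, and let $S$ be the maximum of the resulting sums over $H$. All these bounds hold outside an event of probability $\sum_{l\ge l_0}e^{-2^{l+2}}\le e^{-u}$. Summing their errors proves the claim.
\end{proof}

\begin{lemma}\label{lem:gamma}
The set of $k\times k$ positive semidefinite matrices with trace at most $h$ has $\gamma_1\le Chk$ in the spectral norm.
\end{lemma}

\begin{proof}
Let $h=1$. Write $H=\sum_bH_b$, where $H_b$ carries the eigenvalues whose indices, in decreasing order, lie in $[2^b,2^{b+1})$. Round $\|H_b\|$ up to a multiple $\rho_b$ of $1/k$. Then $\sum_b2^b\rho_b\le4$. For $i\ge0$, approximate each $H_b$ with $b\le i$ to within $4^{b-i}\rho_b$ by (F1), and drop the other $H_b$. The number of possible approximations is at most
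\[
\prod_{b\le i}(k+1)(5\cdot4^{i-b})^{2^{b+1}k}\le e^{C2^ik}.
\]
The error is at most $\epsilon_i=\sum_{b\le i}4^{b-i}\rho_b+\rho_{i+1}$, and $\sum_i2^i\epsilon_i\le10$. Use these sets at the levels $l=l_1+i$, where $2^{l_1}\asymp k$ is large enough, and use $\{0\}$ at lower levels.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:cert}}

After halving $G$, assume that $\|G\|_\infty\le1$. Put $F=\|G\|_F\le\rho\sqrt{m_1m_2}$. Up to a constant factor, the right side of \eqref{cert} is at least
\begin{equation}\label{goal}
\Xi=h\|P\odot G\|+\sigma h\sqrt F+\sigma F\sqrt u+\sigma(h^2F^2Mu)^{1/4}.
\end{equation}
Call a row or column of $G$ heavy if its squared norm exceeds $F$. There are at most $F$ heavy rows and at most $F$ heavy columns. Split $G$ into three submatrices: the heavy rows, the heavy columns with the heavy rows removed, and the remainder $G^0$. Passing to a submatrix increases neither the nuclear nor the spectral norm. For each part we construct an upper bound on its contribution to $\beta(G)$ that is valid and at most $C\Xi$ with probability at least $1-e^{-u}$. The sum of the three bounds is $\hat\beta$. In Lemma \ref{lem:chain} we take $\varepsilon$ small enough to be absorbed.

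\emph{The remainder.} Apply Lemma \ref{lem:chain} to the linear functionals $f^TP$ with $f\in T=\{G^0\odot\Delta:\Delta\in\cD\}$. Take $\|\cdot\|_\circ$ Euclidean, $\|\cdot\|_\bullet=0$ and $\Lambda=\sigma$. We have $|f|\le2F$ and $f^TP\le h\|P\odot G\|$. By (F4) and (F3), $\gamma_2(T)\lesssim h\,\Eb\|G^0\odot g\|\lesssim h\sqrt F$. This gives the required bound.

\emph{The heavy rows.} Restrict all matrices to the heavy rows, and let $W=P\odot G$. Let $p_j$ and $W_j$ be the $j$-th columns of $P$ and $W$. Let $D_j$ be the diagonal matrix formed from the $j$-th column of $G$, so that $W_j=D_jp_j$ and $\|D_j\|\le1$. Define
\[
\cH=\{H\succeq0:\ \tr H\le h,\ (H^2)_{ii}\le4M\text{ for all }i\},\qquad\kappa=\frac{F^2}h+\frac{hF}u,
\]
\[
B_j(H)=D_jHD_j(\Id+D_jHD_j/\kappa)^{-1},\qquad q_H(P)=\sum_jp_j^TB_j(H)p_j .
\]
Since $0\preceq B_j(H)\preceq D_jHD_j$ and $\|B_j(H)\|\le\kappa$, we have
\begin{equation}\label{basic}
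q_H(P)\le h\|W\|^2,\qquad\sum_j|B_j(H)p_j|^2\le\kappa h\|W\|^2 .
\end{equation}

These functionals control the bias. For $\Delta\in\cD$, the matrix $H=(\Delta\Delta^T)^{1/2}$ lies in $\cH$. The singular value decomposition writes the columns of $\Delta$ as $H^{1/2}y_j$ with $\sum_j|y_j|^2=\tr H\le h$. Put $S_j=D_jH^{1/2}$. Then $B_j(H)=S_j(\Id+S_j^TS_j/\kappa)^{-1}S_j^T$ and $\sum_j|S_jy_j|^2=\|G\odot\Delta\|_F^2\le4F^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\la W,\Delta\ra^2=\Big(\sum_jp_j^TS_jy_j\Big)^2\le q_H(P)\sum_j\big(|y_j|^2+|S_jy_j|^2/\kappa\big)\le5h\,q_H(P).
\end{equation}

We now check the hypotheses of Lemma \ref{lem:chain}. Let $a_i=\sum_jG_{ij}^2$, so $\sum_ia_i\le F^2$. For any matrix $Q$,
\begin{equation}\label{frob}
\sum_j\|D_jQD_j\|_F^2\le\sum_{i,i'}(a_i\wedge a_{i'})Q_{ii'}^2 .
\end{equation}
For $Q=H\in\cH$ this is at most $\sum_ia_i(H^2)_{ii}\le4MF^2$. Together with \eqref{basic}, it gives
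\begin{equation}\label{start}
e_u(q_H)\le\sigma\sqrt{u\kappa h}\,\|W\|+2\sigma^2F\sqrt{uM}+\sigma^2u\kappa .
\end{equation}
For the increments, let $\|\cdot\|_\bullet$ be the spectral norm and $\|Q\|_\circ^2=\sum_{i,i'}(a_i\wedge a_{i'}+F)Q_{ii'}^2$. With $Q=H-H'$, the resolvent identity gives
\[
B_j(H)-B_j(H')=(\Id+D_jHD_j/\kappa)^{-1}\,D_jQD_j\,\big(\Id-B_j(H')/\kappa\big).
\]
Both outer factors are contractions. Hence the block diagonal matrix $B$ of $q_H-q_{H'}$ satisfies $\|B\|\le\|Q\|$ and, by \eqref{frob}, $\|B\|_F\le\|Q\|_\circ$. By \eqref{basic} and $h/\kappa\le u/F$,
\[
|BP|\le\|QW\|_F+\|Q\|\,\|W\|\sqrt{h/\kappa}\le\frac{\|W\|}{\sqrt F}\big(\|Q\|_\circ+\sqrt u\,\|Q\|\big).
\]
So Lemma \ref{lem:chain} applies with $\Lambda=\sigma\|W\|/\sqrt F+\sigma^2$.

The matrices in $\cH$ have at most $F$ rows, so $\gamma_1(\cH,\|\cdot\|_\bullet)\lesssim hF$ by Lemma \ref{lem:gamma}. For the same reason, the weights $a_i\wedge a_{i'}+F$ have row and column sums at most $2F^2$, and the sum of their squares is at most $4F^4$. By (F3), a matrix of independent centered Gaussian entries with these variances has expected spectral norm at most $CF$. By (F4), $\gamma_2(\cH,\|\cdot\|_\circ)\lesssim hF$.

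Let $S$ be the statistic from Lemma \ref{lem:chain}. Using \eqref{basic}, \eqref{start} and $hF\le u\kappa$, we find that with probability at least $1-e^{-u}$,
\[
\max_{H\in\cH}q_H(P)\le S\lesssim h\|W\|^2+\sigma^2u\kappa+\sigma^2F\sqrt{uM}.
\]
By \eqref{cs}, $\{5h(S\vee0)\}^{1/2}$ bounds the contribution of the heavy rows. It is at most $C\Xi$, because $hu\kappa=uF^2+h^2F$.

\emph{The heavy columns.} The preceding argument used only that the submatrix has at most $F$ rows, at most $M$ columns, entries bounded by one and Frobenius norm at most $F$. It therefore applies to the transpose of the last part. \qed

\end{document}
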